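\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Prop}[Theo]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Theo]{Remark}
\numberwithin{equation}{section}
\newcommand{\la}{\lambda}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{A Short Proof Of The Null Boundary Controllability Of A One-dimensional Heat Equation With A Point Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Two heat-conducting rods with space-dependent coefficients are joined by a point mass, and the left end is held at temperature zero. A theorem of Ben Amara and Bouzidi states that a Dirichlet or a Neumann control at the right end can bring any square integrable initial state to rest in any time $T>0$. We give a short, self-contained proof. One explicit kernel, obtained from Gronwall's lemma and Cauchy's inequalities, solves all the moment equations at once. No spectral gap, spectral asymptotics or biorthogonal family is used. The control is smooth and its cost is at most $Ce^{C/T}$. It is enough that the densities and conductivities be measurable and lie between two positive constants, and that the potentials be nonnegative and integrable. In the Neumann case the conductivity is also taken continuous at the controlled end. Independently, we reprove the positivity of the spectral gap when density times conductivity is absolutely continuous on each rod.

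\medskip
\noindent{\bf Keywords.} Heat equation, point mass, variable coefficients, boundary control, moments, flatness.

\medskip
\noindent{\bf AMS subject classification.} 35K05, 93B05, 93B60, 34B24.

\section{Introduction}

Several methods are available for steering a parabolic equation to zero. In any dimension one can use Carleman estimates \cite{FI,LR}. On an interval there are also the moment method of Fattorini and Russell \cite{FR}, series of time derivatives and flatness \cite{Jones,Littman,MRR}, and backstepping \cite{CN}. Coefficients that are only measurable are treated in \cite{AE,MRR}.

The present paper concerns two rods, $(-1,0)$ and $(0,1)$, with temperatures $u(x,t)$ and $v(x,t)$. They meet at a point of mass $M>0$ and temperature $z(t)$. For $t>0$ the equations are
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\rho_1(x)u_t=(\sigma_1(x)u_x)_x-q_1(x)u, & x\in(-1,0),\\
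\rho_2(x)v_t=(\sigma_2(x)v_x)_x-q_2(x)v, & x\in(0,1),\\
u(0,t)=v(0,t)=z(t),\\
Mz_t(t)=(\sigma_2v_x)(0,t)-(\sigma_1u_x)(0,t),\\
u(-1,t)=0.
\end{array}\right.
\end{equation}
The control $h$ enters through the Dirichlet condition
\begin{equation}\label{dir}
v(1,t)=h(t),
\end{equation}
or through the Neumann condition
\begin{equation}\label{neu}
v_x(1,t)=h(t).
\end{equation}
Write $\rho,\sigma,q$ for the functions on $(-1,1)$ that equal $\rho_i,\sigma_i,q_i$ on the $i$-th rod. Our standing hypothesis is
\begin{equation}\label{hyp}
\rho,\sigma>0,\qquad \rho,\ \sigma,\ 1/\rho,\ 1/\sigma\in L^\infty(-1,1),\qquad 0\le q\in L^1(-1,1).
\end{equation}
To give a meaning to \eqref{neu}, we suppose in that case that $\sigma$ is continuous at $x=1$.

Hansen and Martinez \cite{HM} proved null controllability for $\rho=\sigma=M=1$ and $q=0$. Ben Amara and Bouzidi \cite[Theorems 4.1 and 5.5]{BB} extended this to uniformly positive coefficients with $\rho_i,\sigma_i\in H^2$ and $q_i$ continuous on the (closed) rods. Such coefficients satisfy our hypotheses. Ammari and Bouzidi \cite{AB} considered several masses and a Dirichlet control. These three papers estimate the eigenvalues, their spacing and the boundary values of the eigenfunctions, and then apply the Fattorini--Russell theory of biorthogonal families. Another route, due to Avdonin and coauthors and described in \cite[Section 1]{AB}, uses transmutation and rests on the exact controllability of a string with attached masses.

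We prove the two theorems of \cite{BB} under \eqref{hyp} by a direct formula. Let $\la_n$ and $\phi_n$ be the eigenvalues and the orthonormal eigenfunctions, and let $b_n$ be the coefficient with which the control acts on the $n$-th mode. For an explicit bump function $\chi>0$ on $(0,T)$, we construct a bounded kernel $K$ such that
\[
b_n\int_0^TK(x,t)e^{-\la_nt}\,dt=c_n\phi_n(x),\qquad c_n=\int_0^T\chi(t)e^{-\la_nt}\,dt .
\]
The initial state $\sum_nY_n^0\phi_n$ is then driven to zero by
\[
h(T-t)=-\Big\langle K(\cdot,t),\ \sum_n\frac{e^{-\la_nT}}{c_n}\,Y_n^0\phi_n\Big\rangle .
\]
The series converges simply because $c_n\ge e^{-\la_nT}\int_0^T\chi$.

The ingredients come from two earlier works. The first is the flatness method of Martin, Rosier and Rouchon \cite{MRR}, which treats equations without point masses. From it we take the series $\sum_j g_j(x)\chi^{(j)}(t)$ and the expansion of the eigenfunctions in the same functions $g_j$. In \cite{MRR} the series starts from the uncontrolled end and is glued to the free evolution. The gluing uses a lower bound for $\la_n$, a bound for the boundary values of $\phi_n$, the analyticity in time of the free solution, products of Gevrey functions and the rearrangement of a double series. The second work is that of Ervedoza and Zuazua \cite{EZ}. From it we take the function $\chi$ and the idea of integrating the modes $e^{-\la_nt}$ against a kernel that vanishes at $t=0$ and $t=T$, which produces the positive factors $c_n$. Their kernel lives in an auxiliary variable and transfers to the heat equation an observability inequality for waves. Our contribution is to build such a kernel from the operator itself, starting at the \emph{controlled} end. It then returns the eigenfunctions directly, so that neither the gluing nor a wave equation is needed. The point mass adds one line to a Gronwall estimate.

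Section 2 fixes the functional setting, and Section 3 constructs $K$. Sections 4 and 5 treat the Dirichlet and the Neumann control. Section 6 is a complement that plays no part in the controllability proof: it gives a short proof of the gap theorems \cite[Theorems 3.1 and 5.1]{BB}.

\section{Functional Setting And Well-posedness}\label{s2}

Sections 2--4 deal with the condition \eqref{dir}. The material of this section is standard. The state $Y=(u,v,z)$ belongs to $\cH=L^2(-1,0)\times L^2(0,1)\times\mathbb R$, with scalar product
\[
\langle Y,\widetilde Y\rangle=\int_{-1}^0\rho\,u\widetilde u\,dx+\int_0^1\rho\,v\widetilde v\,dx+Mz\widetilde z
\]
and norm $\|\cdot\|$. A continuous function $y$ on $[-1,1]$ is identified with $(y|_{(-1,0)},y|_{(0,1)},y(0))\in\cH$. Put
\[
\cL y=\begin{cases}
\rho^{-1}\big(-(\sigma y')'+qy\big)&\text{on each rod},\\
M^{-1}\big((\sigma y')(0^-)-(\sigma y')(0^+)\big)&\text{at }x=0.
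\end{cases}
\]
Let $\cD$ be the space of all $y\in H^1(-1,1)$ such that $\sigma y'$ is absolutely continuous on each closed rod and $\cL y\in\cH$. When we integrate by parts on the two rods, the terms at $0$ cancel against the mass term. For $y,\phi\in\cD$ this gives Green's formula
\begin{equation}\label{green}
\langle\cL y,\phi\rangle-\langle y,\cL\phi\rangle=\big[\,y\,\sigma\phi'-\phi\,\sigma y'\,\big]_{-1}^{1}.
\end{equation}
Let $\cW=H_0^1(-1,1)$, and let $\cA$ be the restriction of $\cL$ to $D(\cA)=\cD\cap\cW$.

\begin{Prop}\label{basis}
The operator $\cA$ is self-adjoint. There is an orthonormal basis $(\phi_n)_{n\ge1}$ of $\cH$ with $\cA\phi_n=\la_n\phi_n$ and $0<\la_1\le\la_2\le\cdots$.
\end{Prop}

\begin{proof}
The symmetric form $a(y,\phi)=\int_{-1}^1(\sigma y'\phi'+qy\phi)\,dx$ is continuous and coercive on $\cW$. The embedding $\cW\subset\cH$ is compact. It is also dense, since the closure of $\cW$ contains $L^2\times L^2\times\{0\}$ and an element with $z\ne0$. The operator associated with $a$ is therefore positive and self-adjoint, with compact inverse. Testing first with functions supported inside one rod, and then with all of $\cW$, shows that this operator is $\cA$. The spectral theorem gives the basis.
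\end{proof}

Set
\begin{equation}\label{B}
B\phi=-(\sigma\phi')(1),\qquad b_n=B\phi_n .
\end{equation}
The equations in \eqref{sys} say that $\dot Y=-\cL Y$. By \eqref{green}, the weak form of \eqref{sys}--\eqref{dir} is thus
\begin{equation}\label{weak}
\frac{d}{dt}\langle Y(t),\phi\rangle+\langle Y(t),\cA\phi\rangle=h(t)\,B\phi\qquad\text{for all }\phi\in D(\cA).
\end{equation}
We shall only need smooth controls.

\begin{Prop}\label{wp}
Let $Y^0=\sum_nY_n^0\phi_n\in\cH$, and let $h\in C^1[0,T]$ with $h(0)=0$. Then \eqref{weak} has exactly one solution $Y\in C([0,T];\cH)$ with $Y(0)=Y^0$. For $0\le\tau\le T$ and $n\ge1$,
\begin{equation}\label{modes}
\langle Y(\tau),\phi_n\rangle=e^{-\la_n\tau}Y_n^0+b_n\int_0^\tau h(\tau-t)e^{-\la_nt}\,dt .
\end{equation}
\end{Prop}

\begin{proof}
Taking $\phi=\phi_n$ in \eqref{weak} gives \eqref{modes}, and hence uniqueness. Let $\ell$ be a nonzero solution of $\cL\ell=0$ with $\ell(-1)=0$. Since $0$ is not an eigenvalue of $\cA$, we can normalize it by $\ell(1)=1$. Then \eqref{green} gives $\langle\ell,\cA\phi\rangle=B\phi$ for $\phi\in D(\cA)$. Consequently
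\[
Y(t)=h(t)\ell+e^{-t\cA}Y^0-\int_0^th'(s)\,e^{-(t-s)\cA}\ell\,ds
\]
solves \eqref{weak}.
\end{proof}

The transposition identity that defines solutions in \cite{BB}, tested with $\phi_n$, is exactly \eqref{modes}. So the two notions of solution agree.

\section{A Kernel For The Eigenfunctions}\label{s3}

Fix $T>0$ and define
\begin{equation}\label{chi}
R=\exp\Big(M+\int_{-1}^1\Big(\rho+q+\frac1\sigma\Big)dx\Big),\qquad
\chi(t)=\exp\Big(-\frac{6R}{t}-\frac{6R}{T-t}\Big),\quad 0<t<T .
\end{equation}
The controllability proof rests on the following statement.

\begin{Theo}\label{kernel}
There is a continuous real function $K$ on $[-1,1]\times[0,T]$, with $|K|\le2R$, such that for all $n\ge1$ and $x\in[-1,1]$,
\begin{equation}\label{key}
b_n\int_0^TK(x,t)e^{-\la_nt}\,dt=c_n\phi_n(x),\qquad\text{where } c_n=\int_0^T\chi(t)e^{-\la_nt}\,dt .
\end{equation}
The derivatives $\partial_t^lK$, $l\ge0$, are continuous and vanish at $t=0$ and $t=T$.
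\end{Theo}

Two lemmas prepare the proof. For $\la\in\mathbb C$, let $\psi(\cdot,\la)$ solve $\cL\psi=\la\psi$ with
\begin{equation}\label{cauchy}
\psi(1,\la)=0,\qquad(\sigma\psi')(1,\la)=-1 .
\end{equation}
Explicitly, $\psi$ is continuous and, with $p=\sigma\psi'$,
\begin{equation}\label{ode}
\psi'=p/\sigma,\quad p'=(q-\la\rho)\psi\quad\text{on each rod},\qquad p(0^-)=p(0^+)+\la M\psi(0).
\end{equation}
No condition is imposed at $x=-1$. This linear initial value problem has a unique solution, which is continuous in $(x,\la)$, entire in $\la$, and real for real $\la$. The functions $\phi_n$ and $b_n\psi(\cdot,\la_n)$ both solve \eqref{ode} with $\la=\la_n$, and they have the same Cauchy data at $x=1$. Hence
\begin{equation}\label{eig}
\phi_n=b_n\,\psi(\cdot,\la_n).
\end{equation}

\begin{Lem}\label{Lg}
We have $\psi(x,\la)=\sum_{j\ge0}g_j(x)\la^j$, where the $g_j$ are real and continuous, and
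\[
|g_j(x)|\le\frac{R^{j+1}}{(j!)^2},\qquad -1\le x\le1 .
\]
\end{Lem}

\begin{proof}
Let $r\ge1$ and $|\la|\le r^2$, and put $N=r|\psi|+|p|$. By \eqref{ode},
\[
|N'|\le r\Big(\rho+q+\frac1\sigma\Big)N\quad\text{a.e. on each rod},\qquad
N(0^-)\le(1+Mr)N(0^+)\le e^{Mr}N(0^+).
\]
Since $N(1)\le r$, Gronwall's lemma gives $N\le rR^r$, and so $|\psi(x,\la)|\le R^r$. Now take $r=j+1$. Cauchy's inequality on the circle $|\la|=r^2$ yields $|g_j(x)|\le R^{j+1}(j+1)^{-2j}\le R^{j+1}(j!)^{-2}$.
\end{proof}

The next estimate is the one used for Tychonoff's example of non-uniqueness (see \cite[Chapter 7]{John}).

\begin{Lem}\label{Lchi}
For every $j\ge0$, the derivative $\chi^{(j)}$ tends to $0$ at both ends of $(0,T)$, and
\[
|\chi^{(j)}(t)|\le\frac{(j!)^2}{(2R)^j},\qquad 0<t<T .
\]
\end{Lem}

\begin{proof}
By symmetry we may suppose $t\le T/2$. The inversion $\zeta\mapsto1/\zeta$ maps the disc $|\zeta-t|\le t/2$ onto the disc with diameter $[\frac2{3t},\frac2t]$. On the first disc we therefore have $\re\frac1\zeta\ge\frac2{3t}$. We also have $\re\frac1{T-\zeta}>0$ there, so that $|\chi(\zeta)|\le e^{-4R/t}$. By Cauchy's inequality,
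\[
|\chi^{(j)}(t)|\le j!\,(2/t)^j\,e^{-4R/t}.
\]
This tends to $0$ with $t$. The stated bound follows from $e^{-s}\le j!\,s^{-j}$ with $s=4R/t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{kernel}]
Set
\[
K(x,t)=\sum_{j\ge0}g_j(x)\,\chi^{(j)}(t).
\]
By the two lemmas, the $j$-th term is bounded by $R\,2^{-j}$, and its $l$-th time derivative by $R\,2^{-j}(j+l)^{2l}$. The series and all its time derivatives thus converge uniformly and vanish at $t=0,T$, and $|K|\le2R$. Integrating the $j$-th term by parts $j$ times, we obtain
\[
\int_0^TK(x,t)e^{-\la_nt}\,dt=\sum_{j\ge0}g_j(x)\la_n^j\int_0^T\chi(t)e^{-\la_nt}\,dt=c_n\,\psi(x,\la_n).
\]
Multiply by $b_n$ and use \eqref{eig}.
\end{proof}

\section{Dirichlet Boundary Control}\label{s4}

The following result contains \cite[Theorem 4.1]{BB}.

\begin{Theo}\label{TD}
Suppose that \eqref{hyp} holds. For every $T>0$ and every $Y^0\in\cH$ there is a control $h\in C^\infty[0,T]$, vanishing at $0$ and $T$, for which the solution of \eqref{sys}--\eqref{dir} starting from $Y^0$ satisfies
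\[
u(\cdot,T)=0,\qquad v(\cdot,T)=0,\qquad z(T)=0 .
\]
Moreover $\max|h|\le Ce^{C/T}\|Y^0\|$, where $C$ depends only on $\rho,\sigma,q$ and $M$.
\end{Theo}

\begin{proof}
Let $I=\int_0^T\chi(t)\,dt$. Since $\chi>0$ and $\la_n>0$, we have $c_n\ge Ie^{-\la_nT}$. Hence
\[
Z=\sum_{n\ge1}\frac{e^{-\la_nT}}{c_n}\,Y_n^0\,\phi_n
\]
belongs to $\cH$, and $\|Z\|\le\|Y^0\|/I$. Define
\begin{equation}\label{control}
h(T-t)=-\langle K(\cdot,t),Z\rangle,\qquad 0\le t\le T .
\end{equation}
By Theorem \ref{kernel}, $h$ is smooth and vanishes at both ends. By Fubini's theorem and \eqref{key},
\[
b_n\int_0^Th(T-t)e^{-\la_nt}\,dt=-c_n\langle\phi_n,Z\rangle=-e^{-\la_nT}Y_n^0\qquad\text{for all }n\ge1 .
\]
In view of \eqref{modes}, this says that $Y(T)=0$.

Finally, $\chi\ge e^{-32R/T}$ on $[T/4,3T/4]$, so that $I\ge\frac T2e^{-32R/T}$. Together with $|K|\le 2R$ this gives
\[
\max|h|\le\frac{4R}{T}\Big(M+\int_{-1}^1\rho\,dx\Big)^{1/2}e^{32R/T}\,\|Y^0\|\le Ce^{C/T}\|Y^0\| .\qedhere
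\]
\end{proof}

\section{Neumann Boundary Control}\label{s5}

The same construction gives the following result, which contains \cite[Theorem 5.5]{BB}.

\begin{Theo}\label{TN}
Suppose that \eqref{hyp} holds and that $\sigma$ is continuous at $x=1$. Then the conclusions of Theorem \ref{TD} hold for the system \eqref{sys}, \eqref{neu}.
\end{Theo}

\begin{proof}
After multiplying the control by the constant $\sigma(1)>0$, we may write \eqref{neu} as $(\sigma v_x)(1,t)=h(t)$. Replace the definitions of $\cW$, $D(\cA)$ and $B$ by
\[
\cW=\{y\in H^1(-1,1):y(-1)=0\},\qquad D(\cA)=\{y\in\cD\cap\cW:(\sigma y')(1)=0\},\qquad B\phi=\phi(1),
\]
and replace \eqref{cauchy} by
\begin{equation}\label{cauchyN}
\psi(1,\la)=1,\qquad(\sigma\psi')(1,\la)=0 .
\end{equation}
We check each place where the condition at $x=1$ was used.

The form $a$ is still coercive, because $y(-1)=0$ on $\cW$, and $(\sigma y')(1)=0$ is its natural boundary condition. So Proposition \ref{basis} holds. Formula \eqref{green} gives \eqref{weak} with the new $B$, and Proposition \ref{wp} holds with $\ell$ normalized by $(\sigma\ell')(1)=1$. The functions $\phi_n$ and $b_n\psi(\cdot,\la_n)$ again have the same Cauchy data at $x=1$, which gives \eqref{eig}. Finally, \eqref{cauchyN} gives $N(1)=r$ in Lemma \ref{Lg}.

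Theorem \ref{kernel} and the proof of Theorem \ref{TD} therefore apply unchanged, and \eqref{control} is the required control.
\end{proof}

\begin{Rem}
The argument also covers finitely many interior masses $M_1,\dots,M_m$. Each mass adds a component to $\cH$, a jump condition to \eqref{ode}, and a factor $1+M_ir$ to the estimate in Lemma \ref{Lg}. It suffices to read $M=\sum_iM_i$ in \eqref{chi} and in the bound for $h$. This yields \cite[Theorem 1.1]{AB}.
\end{Rem}

\section{Spectral Gap}\label{s6}

The controllability proofs are complete. We now recover the gap theorems of \cite{BB}, which are of independent interest. Here there is a single mass, and $\la_n$ and $\psi$ refer to either of the two boundary conditions.

\begin{Theo}\label{gap}
Suppose that \eqref{hyp} holds and that $\rho_i\sigma_i$ is absolutely continuous on the $i$-th closed rod, for $i=1,2$. Then, in both the Dirichlet and the Neumann case, there is $\delta>0$ such that $\la_{n+1}-\la_n\ge\delta$ for all $n\ge1$.
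\end{Theo}

By \eqref{eig}, the eigenvalues are simple, and they are zeros of the entire function $\Delta(\la)=\psi(-1,\la)$. Fix $n$ and put $k=\sqrt{\la_n}\ge\sqrt{\la_1}$. Let $\beta=1$ in the Dirichlet case and $\beta=k$ in the Neumann case. The letters $c$ and $C$ denote positive constants independent of $n$ and $\la$.

\begin{Lem}\label{LD}
Under the hypotheses of Theorem \ref{gap},
\[
|\Delta(\la)|\le C\beta\quad\text{for }|\la-\la_n|\le k,\qquad\text{and}\qquad|\Delta'(\la_n)|\ge c\beta/k^2 .
\]
\end{Lem}

\begin{proof}
Let $|\la-k^2|\le k$. For a solution of $\cL y=\la y$, set $p=\sigma y'$ and $E_y=k^2\rho\sigma|y|^2+|p|^2$. On each rod,
\[
E_y'=k^2(\rho\sigma)'|y|^2+2\re\big((q+(k^2-\la)\rho)\,y\bar p\big).
\]
Since $|yp|\le CE_y/k$, we get $|E_y'|\le C(1+q+|(\rho\sigma)'|)E_y$. Let $\varphi(\cdot,\la)$ be the solution with $\varphi(-1)=0$ and $(\sigma\varphi')(-1)=1$. Gronwall's lemma gives
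\begin{equation}\label{energy}
c\le E_\varphi\le C\quad\text{on }(-1,0),\qquad c\beta^2\le E_\psi\le C\beta^2\quad\text{on }(0,1).
\end{equation}
The Wronskian $\psi\,\sigma\varphi'-\varphi\,\sigma\psi'$ is constant on the left rod. Comparing its values at $-1$ and $0^-$, we find
\[
\Delta(\la)=\psi(0)\,(\sigma\varphi')(0^-)-\varphi(0)\,(\sigma\psi')(0^+)-\la M\varphi(0)\psi(0).
\]
By \eqref{energy}, the three terms are bounded by $C\beta/k$, $C\beta/k$ and $C\beta$. This proves the first estimate.

Both $\varphi_n=\varphi(\cdot,\la_n)$ and $\psi_n=\psi(\cdot,\la_n)$ are multiples of $\phi_n$. For real $\la$, formula \eqref{green} gives $(\la-\la_n)\langle\psi(\cdot,\la),\varphi_n\rangle=-\Delta(\la)$. Letting $\la\to\la_n$, we obtain the classical identity
\[
|\Delta'(\la_n)|=|\langle\psi_n,\varphi_n\rangle|=\|\psi_n\|\,\|\varphi_n\| .
\]
Any real multiple $y$ of $\phi_n$ satisfies
\[
\int_{-1}^1\frac{E_y}{\sigma}\,dx\le k^2\|y\|^2+a(y,y)=2k^2\|y\|^2 .
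\]
Hence \eqref{energy} gives $\|\varphi_n\|\ge c/k$ and $\|\psi_n\|\ge c\beta/k$, and the second estimate follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
Let $c,C$ be the constants of Lemma \ref{LD}, and let $d=\la_{n+1}-\la_n>0$. Suppose that $d\le k/2$. The entire function
\[
G(\la)=\frac{\Delta(\la)}{(\la-\la_n)(\la-\la_{n+1})}
\]
is then bounded by $2C\beta/k^2$ on the circle $|\la-\la_n|=k$. By the maximum principle,
\[
\frac{c\beta}{k^2d}\le\frac{|\Delta'(\la_n)|}{d}=|G(\la_n)|\le\frac{2C\beta}{k^2}.
\]
So in every case $d\ge\min\{\sqrt{\la_1}/2,\ c/(2C)\}$.
\end{proof}

\end{document}
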